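# Forward-backward and Douglas–Rachford algorithms for planar mean field games without vacuum: linear convergence uniform in the mesh and in the viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual forward-backward algorithm and the Douglas–Rachford algorithm for the upwind discretization of ergodic mean field games on the two-dimensional torus. The Hamiltonian is radial up to a drift, uniformly convex and has bounded Hessian. The local coupling is concave and increases at least as fast as a multiple of the logarithm. We prove that, if the equilibrium density is bounded away from zero, both algorithms converge linearly in the maximum norm from any initial point bounded in $W^{1,r}$, $r>2$. The step-size, the rate and the prefactor are independent of the mesh and of the viscosity $\nu\in[0,1]$, so first order games are included. For quadratic Hamiltonians and couplings with a logarithmic term, we prove that the lower bound on the density always holds. Accuracy $\delta$ on an $N\times N$ grid then costs $O(N^2\log N\log(1/\delta))$ operations, uniformly in $\nu$. Examples show that the lower bound on the density cannot be dropped and that, for $r=2$, the forward-backward algorithm can diverge whatever its step-size.

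## 1 Introduction

This paper is concerned with the cost of solving the following problem.

**Problem 1.** Let $U\in C^2(\mathbb T^2)$ and $b\in C^2(\mathbb T^2;\mathbb R^2)$. Let $H=\kappa(|\cdot|^2/2)$, where $\kappa\in C^3([0,+\infty[)$, $\kappa(0)=0$, and the second derivative of $t\mapsto\kappa(t^2/2)$ lies between two positive constants. Let $f\in C^2(]0,+\infty[)$ be concave, with $f'>0$ and $\inf_{m\ge1}mf'(m)>0$. Given $\nu\in[0,1]$ and $h=1/N$, the problem is to solve the upwind finite difference discretization, with step $h$, of
$$
\begin{aligned}
-\nu\Delta u+H(\nabla u+b)+\lambda&=f(m)+U&&\text{in }\mathbb T^2,\\
-\nu\Delta m-\operatorname{div}\big(m\nabla H(\nabla u+b)\big)&=0&&\text{in }\mathbb T^2,\\
\textstyle\int u=0,\quad\int m=1,\quad m&>0 .
\end{aligned}\tag{1}
$$

System (1) is an ergodic Mean Field Game (MFG) [20], and the discretization is that of [1]. The discrete system is the optimality condition of a convex problem. It is commonly solved by the augmented Lagrangian method [4] or by the Chambolle–Pock method [6, 8]. Up to a change of variables, the former, and the latter with critical step-sizes, are instances of the Douglas–Rachford algorithm (DR) [21, 8].

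Briceño-Arias, Silva and Yang [7] observed that the dual problem is the sum of a simple function and a function with locally Lipschitz gradient. They proved that the forward-backward algorithm (FB) converges in this situation. Their variant DFB1 was the fastest method in their tests, and it solved their second order examples in 8 to 30 iterations. Their theorem does not account for this behavior. It gives no rate for DFB1. Moreover, in their first order example, the step-size that it guarantees from a fixed smooth initial guess is exponentially small in $N$.

Several mesh-independent estimates are known in related settings. For the generalized conditional gradient method, which solves a nonlinear Hamilton–Jacobi equation at each step, they are obtained in [22] for second order games with nonlocal couplings; see [24] for second order games with local couplings. Sublinear bounds for primal-dual methods are proved in [3, 15]. For regularized stationary first order games, strong convergence of a mirror method is proved in [2]. Outside MFG theory, mesh-independent linear rates with unbounded Hessians are obtained in [13, 25] for preconditioned gradient methods and in [16] for a variant of ADMM. These works use a higher order term in the energy, which makes the functional locally smooth in the energy norm or makes the linear step smoothing. When $\nu=0$, Problem 1 has no such term. The linear step is a singular integral whose norm in $L^\infty$ grows like $\log N$, and the nonlinearity may be exponential.

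In this paper, we prove that FB and DR, without truncation or linesearch, are nevertheless uniformly efficient. Suppose that the discrete equilibrium density is at least $m_0>0$ and that the initial point is bounded in the discrete $W^{1,r}$ norm for some $r>2$. Theorem 11 states that the error after $n$ iterations is at most
$$Ce^{-c\gamma n}\quad\text{in the maximum norm},$$
where $C$ and $c$ do not depend on $h$ or on $\nu\in[0,1]$. The step-size $\gamma$ is any fixed positive number for DR. For FB, it is any number below a threshold independent of $h$ and $\nu$. No regularity of the solution is assumed, and the initial point need not be close to it. The lower bound on the density is proved when $f(0^+)=-\infty$ and either $\nu=0$ or $H=|\cdot|^2/2$. To our knowledge, this is the first mesh-independent linear rate for a splitting method applied to first order MFGs, and the first one that is uniform in the vanishing viscosity limit.

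The main difficulty is to bound the iterates in $L^\infty$. We first prove exponential convergence in $L^2$, starting from a slowly growing $H^1$ bound, in the spirit of [28]. We then show that, up to a polynomial factor, the Hölder norm of order $\varepsilon$ of the iterates grows at most like $e^{C\varepsilon^2\Lambda_n}$, where $\Lambda_n$ accumulates the local Lipschitz constants met so far. The exponent is quadratic in $\varepsilon$, whereas the gain from interpolation with $L^2$ is linear in $\varepsilon$. Finally, a logarithmic inequality controls $\Lambda_n$.

Several of these tools are borrowed. The quadratic dependence on the weight is modeled on Davies' method for heat kernels [9]. Power weights were used by Koshelev [18] to study iterations for uniformly elliptic systems, and our regularity estimate for the solution is of Meyers type [23]. The logarithmic argument goes back to Brezis and Gallouët [5], and Engler [11] used one for a related planar equation in viscoelasticity.

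The paper is organized as follows. Section 2 introduces the scheme, the algorithms and two lemmas. Section 3 gives estimates for the discrete solution that are uniform in $h$ and $\nu$. Section 4 contains the main result. Section 5 applies it to the games tested in [7] and shows that two of its hypotheses cannot be removed.

## 2 Preliminaries

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They never depend on $h$, on $\nu$, on the iteration index, or on the parameters $\varepsilon$ and $x_0$ of the weight defined below.

### 2.1 Grid functions

Let $N\ge2$, let $\mathbb T_h=(h\mathbb Z/\mathbb Z)^2$, and let $|x-x'|$ be the distance on the torus. We write $\int\phi=h^2\sum_{x\in\mathbb T_h}\phi(x)$. The associated norms are $\|\cdot\|_q$, with $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot\mid\cdot\rangle$ is the inner product. The forward and backward difference quotients in the direction $e_j$ are $D_j$ and $D_j^-$. We set
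$$\partial=(D_1,D_2),\qquad\Delta_h=D_1^-D_1+D_2^-D_2,\qquad\|\phi\|_{1,q}=\|\phi\|_q+\|\partial\phi\|_q .$$
The norms of $H^\sigma$ are defined by the discrete Fourier transform. For $x_0\in\mathbb T_h$ and $\varepsilon\in\,]0,1/4]$, we use the weight
$$W(x)=(h+|x-x_0|)^{-\varepsilon},$$
which satisfies $\|W\|_4\le C$. For $\rho\in\,]0,1]$, the set $B_\rho(x)$ of nodes within distance $\rho$ of a node $x$ has measure at least $c\rho^2$.

The following classical planar inequalities hold on $\mathbb T_h$ by piecewise affine interpolation. For $2\le q<+\infty$,
$$\|\phi\|_q\le C\sqrt q\,\|\phi\|^{2/q}\|\phi\|_{1,2}^{1-2/q},\qquad\|\phi\|^2\le C\|\phi\|_1\|\phi\|_{1,2}.\tag{2}$$
If $|\phi|\le A$ on at least half of the nodes, then
$$\|\phi\|_{1,2}\le C(A+\|\partial\phi\|).\tag{3}$$
Hölder's inequality and (2) with $q=2+\log(1/\rho)$ give
$$\Big(\frac1{|B_\rho(x)|}\int_{B_\rho(x)}|\phi|\Big)^2\le C\big(1+\log(1/\rho)\big)\|\phi\|_{1,2}^2.\tag{4}$$
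Finally, the potential estimate [14, Lemma 7.16] and the Cauchy–Schwarz inequality give Morrey's inequality in the form
$$|\phi(x)-\phi(x')|\le C\varepsilon^{-1/2}|x-x'|^\varepsilon\max_{x_0}\|W\partial\phi\|.\tag{5}$$

### 2.2 The scheme, its dual formulation, and the algorithms

Let $K=\mathbb R_+\times\mathbb R_-\times\mathbb R_+\times\mathbb R_-$, let $P_K$ be the projection onto $K$, and define $H$ on $\mathbb R^4$ by the same formula as on $\mathbb R^2$. Set
$$
\begin{aligned}
[D_hu]&=(D_1u,D_1^-u,D_2u,D_2^-u),\\
\operatorname{div}_hw&=D_1^-w^1+D_1w^2+D_2^-w^3+D_2w^4,\\
b_h(x)&=\big(b_1(x+\tfrac h2e_1),\,b_1(x-\tfrac h2e_1),\,b_2(x+\tfrac h2e_2),\,b_2(x-\tfrac h2e_2)\big).
\end{aligned}
$$
With $\xi=P_K(-[D_hu]-b_h)$, the scheme in Problem 1 is
$$
\begin{gathered}
-\nu\Delta_hu+H(\xi)+\lambda=f(m)+U,\qquad-\nu\Delta_hm+\operatorname{div}_h\big(m\nabla H(\xi)\big)=0,\\
\textstyle\int u=0,\qquad\int m=1,\qquad m>0.
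\end{gathered}\tag{6}
$$

Let $g$ be the inverse of $f$, extended by $0$ on $]-\infty,f(0^+)]$, and let $G$ be a primitive of $g$. The function $g$ is convex and nondecreasing, and $g'$ denotes its right derivative. With $z=(\theta,v)\in\mathbb R\times\mathbb R^4$ we always associate
$$\xi=P_Kv,\quad s=\theta+H(\xi),\quad m=g(s),\quad\Phi(z)=G(s),\quad p=\nabla\Phi(z)=\big(m,m\nabla H(\xi)\big).$$
Indices, primes and stars on $z$ are inherited by $\xi,s,m,p$. Define
$$V=\big\{(\lambda-\nu\Delta_hu,-[D_hu])\ \big|\ \lambda\in\mathbb R,\ u\colon\mathbb T_h\to\mathbb R\big\},\qquad a=(-U,-b_h),\qquad\ell=(1,0).$$
The field $a$ and its first and second difference quotients are uniformly bounded. Let $P$ be the orthogonal projection onto $V$ and $P^\perp=\operatorname{Id}-P$. The operator $P$ commutes with translations, so it is computed by the FFT.

After a translation by $a$, the dual problem of [7] reads
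$$\underset{z\in a+V}{\text{minimize}}\ \int\big(\Phi(z)-\theta\big).\tag{7}$$
A point $z^*\in a+V$ solves (7) if and only if $p^*-\ell\in V^\perp$. This condition consists of the second equation in (6) and $\int m^*=1$. Hence (7) is equivalent to (6) when $m^*>0$.

Given $\gamma>0$, the two algorithms iterate
$$y_{n+1}=y_n-P^\perp(z_n-a)-\gamma P(p_n-\ell),\tag{8}$$
where
$$\text{(FB)}\quad y_0\in a+V,\ \ z_n=y_n;\qquad\qquad\text{(DR)}\quad z_n=\operatorname{prox}_{\gamma\Phi}y_n,\ \text{ i.e., }\ y_n=z_n+\gamma p_n .$$
The iterates of FB remain in $a+V$, and FB is the algorithm DFB1 of [7]. The proximity operator in DR acts node by node. The fixed point associated with $z^*$ is $y^*=z^*$ for FB and $y^*=z^*+\gamma p^*$ for DR.

We call $v$ *consistent* if $v^1(x)=v^2(x+he_1)$ and $v^3(x)=v^4(x+he_2)$ for every $x$. The second components of the elements of $V$ and of $a+V$ are consistent. Let $J\xi$ be the consistent field with
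$$(J\xi)^1(x)=\xi^1(x)+\xi^2(x+he_1),\qquad(J\xi)^3(x)=\xi^3(x)+\xi^4(x+he_2).$$
Since $t=\max\{t,0\}+\min\{t,0\}$, we have
$$v=JP_Kv\quad\text{for every consistent }v.\tag{9}$$

### 2.3 Two lemmas

Set $s_1=f(1)$ and $\chi(s)=\int_{s_1}^{\max\{s,s_1\}}\sqrt{g'}$. The function $\chi$ is convex, and
$$g'\le C(1+g),\qquad g\le C(1+\chi^2),\qquad\chi'\le C(1+\chi).\tag{10}$$
The first inequality follows from the assumption on $mf'(m)$. It gives $(\sqrt g)'\le C\chi'$ on $[s_1,+\infty[$, which yields the other two.

**Lemma 2.** *Let $z,z'\in\mathbb R^5$ and let $\delta$ denote increments from $z$ to $z'$. Then*
$$\delta p\cdot\delta z\ge\delta m\,\delta s+c(m+m')|\delta\xi|^2,\qquad\delta m\,\delta s\ge|\delta\chi(s)|^2,\tag{11}$$
*and*
$$
\begin{aligned}
|\delta p|^2&\le C\big(g'(\max\{s,s'\})(1+|\xi|^2)+m+m'\big)\,\delta p\cdot\delta z\\
&\le C(1+m+m')(1+|\xi|^2)\,\delta p\cdot\delta z.
\end{aligned}\tag{12}
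$$

*Proof.* As in the uniqueness argument of [20],
$$\delta p\cdot\delta z=\delta m\,\delta s+m\big[H(\xi')-H(\xi)-\nabla H(\xi)\cdot\delta v\big]+m'\big[H(\xi)-H(\xi')+\nabla H(\xi')\cdot\delta v\big].$$
The vector $\nabla H(\xi)$ is a positive multiple of $\xi$, and $\xi\cdot\delta v\le\xi\cdot\delta\xi$. Since $H$ is uniformly convex, the first bracket is at least $c|\delta\xi|^2$. The same holds for the second one by symmetry. The second inequality in (11) is the Cauchy–Schwarz inequality. To obtain (12), combine (10) and (11) with
$$|\delta p|\le C(1+|\xi|)|\delta m|+Cm'|\delta\xi|,\qquad|\delta m|^2\le g'(\max\{s,s'\})\,\delta m\,\delta s.\qquad\square$$

**Lemma 3.** *The operator $P$ is the convolution $Pz(x)=\sum_y\mathcal K(x-y)z(y)$ with a kernel satisfying $|\mathcal K(x)|\le Ch^2(h+|x|)^{-2}$. Moreover, $Q=WPW^{-1}$ satisfies $\|Q-P\|\le C\varepsilon$.*

*Proof.* At a nonzero frequency $\omega\in\,]-\pi,\pi]^2$, the symbol $\widehat P(\omega)$ is the orthogonal projection onto the line spanned by
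$$\Sigma(\omega)=\Big(\frac\nu h\big(|\varsigma_1|^2+|\varsigma_2|^2\big),-\varsigma_1,\overline{\varsigma_1},-\varsigma_2,\overline{\varsigma_2}\Big),\qquad\varsigma_j=e^{\mathrm i\omega_j}-1 .$$
The norm $|\Sigma(\omega)|$ is comparable to $(\nu/h)|\omega|^2+|\omega|$. The derivatives of order $k$ of $\Sigma$ are bounded by $C_k|\Sigma(\omega)||\omega|^{-k}$. Hence those of $\widehat P$ are bounded by $C_k|\omega|^{-k}$, uniformly in $\nu/h$.

Split $\widehat P$ by a smooth dyadic partition of unity into pieces supported where $|\omega|\sim2^{-i}$. Only the pieces with $1\le2^i\le CN$ meet the discrete frequencies. By integration by parts and periodization, the kernel of the $i$-th piece is bounded by $C4^{-i}(1+2^{-i}|x|/h)^{-3}$. The zero frequency contributes $O(h^2)$. Summing over $i$ proves the first assertion.

Set $\varrho(x)=h+|x-x_0|$ and $\tau=\varrho(y)/\varrho(x)$. The kernel of $Q-P$ is $(\tau^\varepsilon-1)\mathcal K(x-y)$. It is bounded by $C\varepsilon\,k(x,y)$, where
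$$k(x,y)=h^2(h+|x-y|)^{-2}\,|\log\tau|\max\{\tau,1/\tau\}^{1/4}$$
is symmetric. We estimate $\sum_yk(x,y)/\tau$. Where $1/2\le\tau\le2$, we have $|x-y|\le3\varrho(x)$ and $|\log\tau|\le2|x-y|/\varrho(x)$, so this region contributes at most $C$. For $i\ge1$, each of the regions $\tau\sim2^{\pm i}$ contributes at most $Ci\,2^{-3i/4}$. Thus $\sum_yk(x,y)/\varrho(y)\le C/\varrho(x)$, and Schur's test concludes the proof. $\square$

We also recall the local Baillon–Haddad theorem [26, Theorem 3.1], on which [7] is based. If a convex function has an $L$-Lipschitz gradient on an open convex set, then its gradient is $1/L$-cocoercive on that set.

## 3 Uniform estimates for the finite difference scheme

We begin with existence and with two cases in which the density stays away from zero.

**Proposition 4.** *Problem (7) has a solution, and every solution satisfies $\|z^*\|_1+\|\xi^*\|+|\lambda^*|\le C$. If $m^*>0$, the solution is unique. If $f(0^+)=-\infty$ and either $\nu=0$ or $H=|\cdot|^2/2$, then $\min m^*\ge c$.*

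*Proof.* We have $\Phi(z)-\theta=G(s)-s+H(\xi)\ge c|s|+c|\xi|^2-C$. Together with (9) and comparison with $z=a$, this gives existence and the bounds, since $\lambda^*=\int(\theta^*+U)$. Two solutions satisfy $\langle\delta p\mid\delta z\rangle=0$, so uniqueness follows from (11).

If $\nu=0$, then $s^*\ge\lambda^*-U\ge-C$, so $m^*\ge g(-C)>0$. Now let $H=|\cdot|^2/2$, and let $x$ minimize $m^*$. Using $m^*(x\pm he_j)\ge m^*(x)$, the signs of the components of $\xi^*$, and (9), we get
$$0\le\nu\Delta_hm^*(x)=\operatorname{div}_h(m^*\xi^*)(x)\le m^*(x)\big(D_1^-v^{*1}+D_2^-v^{*3}\big)(x)\le m^*(x)\big(C-\Delta_hu^*(x)\big).$$
Since $g>0$, it follows that $\Delta_hu^*(x)\le C$. Hence $s^*(x)\ge-C$ again. $\square$

Until the end of Section 4, we fix $m_0>0$ and consider the pairs $(h,\nu)$ for which
$$\min m^*\ge m_0.\tag{13}$$
Constants may now depend on $m_0$.

**Proposition 5.** *There exists $\sigma>0$, independent of $h$ and $\nu$, such that $\|z^*\|_\infty+\|z^*\|_{1,2}\le C$ and $|z^*(x)-z^*(x')|\le C|x-x'|^\sigma$.*

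*Proof.* We omit the stars, and set $M=1+\|\xi\|_\infty$ and $S=\max\{1,s_1+1,\max s\}$.

*Step 1: the second order estimate* (compare [12]). Since $p-\ell\in V^\perp$, we have
$$\langle p-\nabla\Phi(a)\mid z-a\rangle=\langle\ell-\nabla\Phi(a)\mid z-a\rangle\le C.$$
By (11) and $\int m=1$, this gives $\int m|\xi|^2\le C$, and so $\|p\|_1\le C$. Since $D_jp\in V^\perp$ and $D_j(z-a)\in V$,
$$\langle\partial p\mid\partial z\rangle=-\langle p\mid\Delta_ha\rangle\le C.$$
By (11), (13), and the convexity of $g$, we have pointwise
$$|\partial s|^2+|\partial\chi(s)|^2+|\partial\xi|^2+M^{-2}|\partial\theta|^2\le C\,\partial p\cdot\partial z.\tag{14}$$
Hence $\|\partial\theta\|\le CM$. Since $m\le2$ on half of the nodes, (2), (3), and (10) give $\|m\|_q+\|\xi\|_q\le C_q$ for every $q<+\infty$.

*Step 2: $M^2\le CS$.* We have
$$H(\xi)=s-\lambda+U+\nu\Delta_hu,\tag{15}$$
which settles the case $\nu=0$. Let $\nu>0$. The operator $e^{t\Delta_h}$ is the convolution with a probability measure. For $t\le1$, it satisfies the standard bounds
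$$\|e^{t\Delta_h}\phi\|_\infty\le Ct^{-1/2}\|\phi\|,\qquad\|\partial e^{t\Delta_h}\phi\|_\infty\le Ct^{-1/2}\|\phi\|_\infty .$$
Take $t=\eta^2\nu^2$ with $\eta\in\,]0,1]$. The identity $\nu\Delta_hv=[D_h(\theta+U)]-\nu\Delta_hb_h$ gives $\nu\|\Delta_hv\|\le CM$. Therefore
$$\|v-e^{t\Delta_h}v\|_\infty\le C\sqrt t\,\|\Delta_hv\|\le C\eta M.$$
By (9), we have $\|\partial u\|_\infty\le CM$. Jensen's inequality, (9), and (15) then give
$$\|e^{t\Delta_h}v\|_\infty^2\le C\max e^{t\Delta_h}H(\xi)\le C(S+M/\eta).$$
Thus $M\le1+C\eta M+C(S+M/\eta)^{1/2}$, and the claim follows by fixing a small $\eta$.

*Step 3: a weighted estimate.* Set $\alpha=W\partial(z-a)$, $\beta=W\partial p$, and $\mathcal D=\int W^2\,\partial p\cdot\partial z$. Since $Q\alpha=\alpha$ and $Q\beta=0$, Lemma 3 gives
$$\langle\alpha\mid\beta\rangle=\langle(Q-Q^*)\alpha\mid\beta\rangle\le C\varepsilon\|\alpha\|\|\beta\|.$$
By (9), (14), and Step 2, we have $\|\alpha\|^2\le C(1+S\mathcal D)$. By convexity, $g(S)\le CSg'(S)$, so (12) gives $\|\beta\|^2\le CS\chi'(S)^2\mathcal D$. By (12), $\|W\|_4\le C$, and Step 1, we also have $\langle\beta\mid W\partial a\rangle\le C\sqrt{\mathcal D}$. Altogether,
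$$\mathcal D\le C\varepsilon S\chi'(S)\big(\mathcal D+\sqrt{\mathcal D}\big)+C\sqrt{\mathcal D}.$$
Since $S\chi'(S)\ge\sqrt{g'(s_1)}$, we may take $\varepsilon=c/(S\chi'(S))$ with $c$ small. Then $\mathcal D\le C$ for every $x_0$. Applying (5) to $\chi(s)$ and using (14), we obtain
$$\chi(S)^2\le CS\chi'(S).$$
If $\chi'$ is bounded on $\mathbb R$, this bounds $S$ because $\chi(S)\ge cS$. Otherwise $\chi$ is superlinear, while (10) gives $\chi(S)\le CS$, so $S$ is bounded again.

Consequently, $M$ and $\|z\|_\infty$ are bounded and $\varepsilon$ is bounded from below. The remaining assertions follow from (5), (9), and (14). $\square$

The function $\Phi$ is not strongly convex. The next lemma shows that (9) compensates for this. Set $\vartheta(\cdot)=\min\{|\cdot|,|\cdot|^2\}$.

**Lemma 6.** *For every $z\colon\mathbb T_h\to\mathbb R^5$,*
$$\int\big(\vartheta(z-z^*)+\vartheta(p-p^*)\big)\le C\langle p-p^*\mid z-z^*\rangle+C\|P^\perp(z-z^*)\|^2.$$

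*Proof.* Let $\delta$ denote increments from $z^*(x)$ to $z(x)$. Since $m_0\le m^*\le C$, we have $|\delta m|\ge c\min\{|\delta s|,1\}$ and $|\delta s|\ge c\min\{|\delta m|,1\}$. Hence (11) gives
$$\vartheta(\delta s)+\vartheta(\delta m)+(1+m)|\delta\xi|^2\le C\,\delta p\cdot\delta z.$$
Moreover,
$$|\delta\theta|\le|\delta s|+C|\delta\xi|+C|\delta\xi|^2,\qquad|\delta p|\le C\big(|\delta m|+|\delta\xi|+(1+m)|\delta\xi|^2\big).$$
It follows that $\vartheta(\delta\theta)+\vartheta(\delta p)\le C\,\delta p\cdot\delta z$. Finally, the map $z\mapsto v-JP_Kv$ is Lipschitz for $\|\cdot\|$ and vanishes on $a+V=z^*+V$. Thus $\|\delta v\|\le C\|\delta\xi\|+C\|P^\perp(z-z^*)\|$. $\square$

We fix $\eta_0\in\,]0,1]$ and $M_0>0$, independent of $h$ and $\nu$, such that
$$m\ge m_0/2,\quad\chi(s)\le M_0,\quad|\xi|\le M_0\qquad\text{whenever }|z-z^*(x)|\le2\eta_0\text{ for some }x.\tag{16}$$
Write $\nabla\Phi(z)=(m(z),\mu(z)P_Kv)$, where $\mu=m\,\kappa'(|\xi|^2/2)$. On each of the balls in (16), $m$ and $\mu$ are uniformly bounded in $C^{1,1}$. Only the factor $P_Kv$ fails to be differentiable there. The next result controls the set where this matters. We denote by $\tau_\eta$ the componentwise truncation to $[-\eta,\eta]$.

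**Proposition 7.** *After decreasing $\sigma\in\,]0,1[$, we have*
$$\|\partial z^*\|_{2+\sigma}\le C\qquad\text{and}\qquad(\forall\eta\in\,]0,1])\quad\|\partial\tau_\eta(v^*)\|^2\le C\eta^\sigma.$$

*Proof.* Let $k$ be a nonzero multiple of $he_1$ or $he_2$, and set $z^\pm=z^*(\cdot\pm k)$. A bar denotes the mean of the two translates by $\pm k$; for example, $\bar z=(z^++z^-)/2$ and $\bar p=(p^++p^-)/2$. By Proposition 5,
$$\|z^+-z^-\|\le C|k|,\qquad\|z^+-z^-\|_\infty\le C|k|^\sigma.$$
We claim that $\|\bar z-z^*\|\le C|k|^{1+\sigma}$. It suffices to consider small $|k|$, so that $\|z^+-z^-\|_\infty\le\eta_0$.

The field $\hat z=\bar z+a-\bar a$ is bounded, belongs to $a+V$, and satisfies $|\hat z-\bar z|\le C|k|^2$. Since $\bar p-p^*\in V^\perp$, Lemma 6 gives
$$c\|\hat z-z^*\|^2\le\langle\nabla\Phi(\hat z)-\bar p\mid\hat z-z^*\rangle.$$
The $C^{1,1}$ bounds on $m$ and $\mu$ give
$$\nabla\Phi(\hat z)-\bar p=\big(0,\mu(\bar z)\omega\big)+O\big(|z^+-z^-|^2+|k|^2\big),\qquad\omega=P_K\bar v-\bar\xi.$$
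We have $|\omega|\le|z^+-z^-|$, and $J\omega=0$ by (9). Thus the two values of $\omega$ attached to an edge are opposite. The function $\mu(\bar z)$ varies by $O(h^\sigma)$ along an edge. Hence, for every consistent $v$,
$$|\langle\mu(\bar z)\omega\mid v\rangle|\le Ch^\sigma\|\omega\|\|v\|\le C|k|^{1+\sigma}\|v\|.$$
The claim follows.

By Parseval's identity, this bound on second differences shows that $z^*$ is bounded in $H^{1+\sigma'}$ for every $\sigma'<\sigma$. We fix such a $\sigma'$ and rename it $\sigma$. Sobolev's embedding gives the first assertion. Since $\tau_\eta$ is nondecreasing and $1$-Lipschitz in each component, interpolation gives
$$\|\partial\tau_\eta(v^*)\|^2\le\langle\partial\tau_\eta(v^*)\mid\partial v^*\rangle\le C\|\tau_\eta(v^*)\|_{H^{1-\sigma}}\|v^*\|_{H^{1+\sigma}}\le C\eta^\sigma.\qquad\square$$

## 4 Uniform linear convergence of the algorithms

Fix $r\in\,]2,+\infty[$ and $R>0$, and suppose that $\|y_0\|_{1,r}\le R$. Constants may depend on $r$ and $R$. Set
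$$t_n=\gamma n,\quad d_n=y_n-y^*,\quad\zeta_n=z_n-z^*,\quad\varpi_n=p_n-p^*,\quad\mathcal D_n=\langle\partial p_n\mid\partial z_n\rangle.$$
For both algorithms, $z_n(x)$ is a nonexpansive function of $y_n(x)$. In particular, $|\zeta_n|\le|d_n|$ and $|\partial z_n|\le|\partial y_n|$. We treat the algorithms together with the following conventions.

- **DR.** We set $\bar n=+\infty$ and $\varkappa=0$. Constants may depend on $\gamma$.
- **FB.** We set $\varkappa=1$. We take a number $\bar M>0$, to be chosen at the end, and set $\bar n=\inf\{n\mid\|z_n\|_\infty>\bar M\}$. Let $\bar L\ge1$, independent of $h$ and $\nu$, be a Lipschitz constant of $\nabla\Phi$ on the open ball of $\mathbb R^5$ with center $0$ and radius $\bar M+2\|z^*\|_\infty+1$. We assume that $\gamma\le c_0/\bar L$, where $c_0\le1/2$ is a small absolute constant. *Constants do not depend on $\gamma$, $\bar M$, or $\bar L$.*

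For FB, the local Baillon–Haddad theorem gives, for any two points of this ball,
$$\gamma|\delta p|^2\le c_0\,\delta p\cdot\delta z.\tag{17}$$

Let $(\omega,\omega^+,\alpha,\beta)$ be one of the quadruples
$$
\begin{aligned}
&\text{(a)}\quad(d_n,\ d_{n+1},\ \zeta_n,\ \gamma\varpi_n),\\
&\text{(b)}\quad D_j(d_n,\ d_{n+1},\ \zeta_n,\ \gamma\varpi_n),\\
&\text{(c)}\quad D_j(y_n-a,\ y_{n+1}-a,\ z_n-a,\ \gamma p_n).
\end{aligned}
$$
It follows from (8) that
$$
\begin{aligned}
&\text{(FB)}&\omega&=\alpha\in V,&\omega^+&=\alpha-P\beta,\\
&\text{(DR)}&\omega&=\alpha+\beta,&\omega^+&=P\alpha+P^\perp\beta.
\end{aligned}\tag{18}
$$
Expanding the squares gives, in both cases,
$$\|\omega^+\|^2\le\|\omega\|^2-2\langle\alpha\mid\beta\rangle-\|P^\perp\alpha\|^2+\varkappa\|\beta\|^2.\tag{19}$$

We start with a rough estimate.

**Proposition 8.** *For every $n\le\bar n$,*
$$\|d_n\|_{1,2}^2+\gamma\sum_{k<n}\mathcal D_k\le C(1+t_n)\qquad\text{and}\qquad\|d_n\|\le Ce^{-c\sqrt{t_n}}.$$

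*Proof.* Let $n<\bar n$ and set $\Theta_n=\int(\vartheta(\zeta_n)+\vartheta(\varpi_n))$. By (19) for (a), (17), and Lemma 6,
$$\|d_{n+1}\|^2\le\|d_n\|^2-c\gamma\Theta_n.$$
Hence $\gamma\sum_{n<\bar n}\Theta_n\le C$. Moreover, $\langle\partial p_n\mid\partial a\rangle\le C\|p_n\|_1\le C(1+\Theta_n)$. Thus (19) for (c) and (17) give
$$\|\partial(y_{n+1}-a)\|^2\le\|\partial(y_n-a)\|^2-\gamma\mathcal D_n+C\gamma(1+\Theta_n).$$
Summation proves the first assertion.

Set $\phi=(|d_n|-1)_+$. Then $|d_n|^2\le2\vartheta(d_n)+4\phi^2$ and $\phi\le\vartheta(d_n)$. The second inequality in (2) gives $\|d_n\|^2\le C(1+\|d_n\|_{1,2})\Theta_n$. Therefore
$$\|d_{n+1}\|\le\exp\Big(-\frac{c\gamma}{1+\|d_n\|_{1,2}}\Big)\|d_n\|,\tag{20}$$
and the second assertion follows from the first. $\square$

To measure how far an iterate is from the range of $z^*$, define
$$\Psi(z)=(\chi(s)-M_0)_++\min\big\{1,\ (2-4m/m_0)_++(|\xi|-M_0)_+\big\}.$$
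This function vanishes on the balls in (16). For $z,z'\in\mathbb R^5$, it satisfies
$$|\delta\Psi|^2\le C\,\delta p\cdot\delta z,\tag{21}$$
$$|\delta\Psi|\le C\big(1+\max\{\Psi(z),\Psi(z')\}\big)(1+|\xi|+|\xi'|)|\delta z|.\tag{22}$$
Indeed, the increment of $(2-4m/m_0)_+$ is bounded both by $C|\delta m|$ and by $C|\delta s|$. Also, the minimum equals $1$ at both points unless $m+m'\ge m_0/4$. Thus (21) follows from (11). Inequality (22) follows from (10) and $|\delta s|\le C(1+|\xi|+|\xi'|)|\delta z|$. We set
$$\psi_n=\|\Psi(z_n)\|_{1,2}^2.$$

**Proposition 9.** *For every $n\le\bar n$,*
$$\|d_n\|_{1,2}^2+\gamma\sum_{k<n}\psi_k\le C\qquad\text{and}\qquad\|d_n\|\le Ce^{-ct_n}.$$

*Proof.* Fix $n<\bar n$ and $j\in\{1,2\}$. Here a prime denotes the value at $x+he_j$. Set $\tilde z=z^{*\prime}+\zeta_n$, so that $z_n'-\tilde z=hD_j\zeta_n$ and $\tilde z-z_n=hD_jz^*$. We split
$$D_j\varpi_n=X+Z,\qquad D_j\Psi(z_n)=\tilde X+\tilde Z,$$
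where
$$
\begin{aligned}
hX&=\nabla\Phi(z_n')-\nabla\Phi(\tilde z),&hZ&=\nabla\Phi(\tilde z)-\nabla\Phi(z_n)-\nabla\Phi(z^{*\prime})+\nabla\Phi(z^*),\\
h\tilde X&=\Psi(z_n')-\Psi(\tilde z),&h\tilde Z&=\Psi(\tilde z)-\Psi(z_n).
\end{aligned}
$$
We claim that
$$\|Z\|+\|\tilde Z\|^2+\|\Psi(z_n)\|^2\le\rho_n:=C(1+\mathcal D_n)e^{-c\sqrt{t_n}}.\tag{23}$$
Let $\eta=\eta_0e^{-c\sqrt{t_n}/2}$, with $c$ as in Proposition 8. Then $A=\{|\zeta_n|>\eta\}$ has measure at most $Ce^{-c\sqrt{t_n}}$.

*Outside $A$.* Here $\Psi(z_n)=\tilde Z=0$, and
$$|Z|\le C\eta|D_jz^*|+C|D_j\tau_\eta(v^*)|.\tag{24}$$
If $h|D_jz^*|>\eta_0$, then (24) follows from $h|Z|\le C\eta$. Otherwise, the four points defining $Z$ lie in one of the balls in (16). The $C^{1,1}$ bounds on $m$ and $\mu$ and the product rule then give
$$h|Z|\le C\eta h|D_jz^*|+C\big|P_K\tilde v-P_Kv_n-P_Kv^{*\prime}+P_Kv^*\big|.$$
For $|t_0|\le\eta$, the function $t\mapsto(t+t_0)_+-t_+$ is $1$-Lipschitz and is constant on each side of $[-\eta,\eta]$. This bounds the last term and proves (24). By Proposition 7, the $L^2$ norm of $Z$ outside $A$ is at most $C\eta^{\sigma/2}$.

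*On $A$.* By (2) and Proposition 8, $h^\sigma\|\zeta_n\|_\infty\le\|\zeta_n\|_{2/\sigma}\le C$. Since $h|D_jz^*|\le Ch^\sigma$, it follows that $|\tilde s-s_n|\le C$. Hence $1+\tilde m\le C(1+m_n)$ by (10). Now (12) and (21) give
$$|Z|\le C(1+m_n)(1+|\xi_n|^2)|D_jz^*|,\qquad|\tilde Z|^2\le C(1+m_n)(1+|\xi_n|^2)|D_jz^*|^2.$$
Since $\|z_n\|\le C$, (3) and (11) give $\|\chi(s_n)\|_{1,2}^2\le C(1+\mathcal D_n)$. By (2), (10), and Proposition 8, for every $q<+\infty$,
$$\|1+m_n\|_q+\|\Psi(z_n)^2\|_q\le C_q(1+\mathcal D_n),\qquad\big\|1+|\xi_n|^2\big\|_q\le C_q(1+t_n).$$
We apply Hölder's inequality with $q$ large and use $\|\partial z^*\|_{2+\sigma}\le C$. The contribution of $A$ to the left side of (23) is then at most $C(1+\mathcal D_n)(1+t_n)|A|^{1/q}$. This proves (23).

By (17), $\varkappa\gamma\|X\|^2\le c_0\langle X\mid D_j\zeta_n\rangle$. Hence (19) for (b) and Proposition 8 give
$$\|D_jd_{n+1}\|^2\le\|D_jd_n\|^2-\gamma\langle X\mid D_j\zeta_n\rangle+C\gamma\rho_n\sqrt{1+t_n}+2(\gamma\rho_n)^2.$$
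Group the indices according to the integer part of $t_n$. Proposition 8 then yields
$$\gamma\sum_{n<\bar n}\rho_n\sqrt{1+t_n}\le C\sum_{i\ge0}(1+i)^{3/2}e^{-c\sqrt i}\le C.$$
Since $\|\tilde X\|^2\le C\langle X\mid D_j\zeta_n\rangle$ by (21), summation over $n$ and $j$ proves the first assertion. The second one follows from (20). $\square$

We now pass to the maximum norm. In view of (12), the local Lipschitz constant of $\nabla\Phi$ at the $n$-th iterate is controlled by
$$L_n=(1+\|m_n\|_\infty)(1+\|\xi_n\|_\infty^2).$$
We set $\Lambda_n=3+\gamma\sum_{k<n}L_k$, so that $\Lambda_n\ge3+t_n$.

**Proposition 10.** *Set $\varepsilon_0=\min\{\sigma,1/4,1/2-1/r\}$. For every $n\le\bar n$, the following hold:*

(i) *For $\varepsilon\in\,]0,\varepsilon_0]$, we have $|y_n(x)-y_n(x')|\le C(\Lambda_n/\varepsilon)^{1/2}e^{C\varepsilon^2\Lambda_n}|x-x'|^\varepsilon$.*

(ii) *$\|d_n\|_\infty\le C\Lambda_n\exp(-ct_n^2/\Lambda_n)$.*

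(iii) *$L_n\le C_1(1+\psi_n\Lambda_n\log\Lambda_n)$ for some constant $C_1\ge1$.*

*Proof.* (i): Fix $x_0$ and set $Y_n=\|W\partial(y_n-a)\|^2$. Hölder's inequality gives $Y_0\le C$. For $n<\bar n$, set
$$\alpha=W\partial(z_n-a),\qquad\beta=\gamma W\partial p_n,\qquad\mathcal D=\int W^2\,\partial p_n\cdot\partial z_n,\qquad E=Q-P.$$
By (12) and $\|W\partial a\|\le C$,
$$\|\beta\|\le C\gamma\sqrt{L_n\mathcal D},\qquad\langle\alpha\mid\beta\rangle\ge\gamma\mathcal D-C\|\beta\|.\tag{25}$$

For FB, (18) gives $Q\alpha=\alpha$, $Y_n=\|\alpha\|^2$, and $Y_{n+1}=\|\alpha-Q\beta\|^2$. Since $Q^*\alpha=\alpha+(E^*-E)\alpha$, Lemma 3 yields
$$Y_{n+1}\le Y_n-2\langle\alpha\mid\beta\rangle+C\varepsilon\|\beta\|\sqrt{Y_n}+\|Q\|^2\|\beta\|^2.$$
By (17), the last term is at most $\gamma\mathcal D$ if $c_0$ is small. This fixes $c_0$.

For DR, (18) gives $Y_n=\|\alpha+\beta\|^2$ and $Y_{n+1}=\|P\alpha+P^\perp\beta+E(\alpha-\beta)\|^2$. From $Q^2=Q$ we get $PEP=-PE^2P$. Hence
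$$2\langle P\alpha\mid E\alpha\rangle\le C\varepsilon^2\|\alpha\|^2+C\varepsilon\|\alpha\|\|P^\perp\alpha\|\le C\varepsilon^2\|\alpha\|^2+\|P^\perp\alpha\|^2.$$
We also have $\|P\alpha+P^\perp\beta\|^2\le Y_n-2\langle\alpha\mid\beta\rangle-\|P^\perp\alpha\|^2$. The monotonicity of $\nabla\Phi$ gives $\|\alpha\|+\|\beta\|\le C(1+\sqrt{Y_n})$. Expanding $Y_{n+1}$, we obtain
$$Y_{n+1}\le Y_n-2\langle\alpha\mid\beta\rangle+C\varepsilon\|\beta\|\big(1+\sqrt{Y_n}\big)+C\varepsilon^2(1+Y_n).$$

In both cases, we insert (25) and use Young's inequality to absorb the terms containing $\sqrt{\mathcal D}$ into $-\gamma\mathcal D$. This gives
$$Y_{n+1}\le(1+C\varepsilon^2\gamma L_n)Y_n+C\gamma L_n.$$
Therefore $Y_n\le C\Lambda_ne^{C\varepsilon^2\Lambda_n}$ for every $n\le\bar n$, and (5) proves (i).

(ii): By Proposition 5, the estimate in (i) also holds for $d_n$. Write Proposition 9 as $\|d_n\|\le Ce^{-2c_1t_n}$, and set $\rho=e^{-c_1t_n}$. Comparing $d_n(x)$ with its mean on $B_\rho(x)$ gives
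$$
\begin{aligned}
\|d_n\|_\infty&\le C\rho^{-1}\|d_n\|+C(\Lambda_n/\varepsilon)^{1/2}e^{C\varepsilon^2\Lambda_n}\rho^\varepsilon\\
&\le C(\Lambda_n/\varepsilon)^{1/2}\exp\big(C\varepsilon^2\Lambda_n-c_1\varepsilon t_n\big).
\end{aligned}
$$
It remains to take $\varepsilon=c_2(1+t_n)/\Lambda_n$ with a small constant $c_2\le\varepsilon_0$.

(iii): Take $\varepsilon=\varepsilon_0(\log\Lambda_n/\Lambda_n)^{1/2}$ and $\rho=\exp(-A\sqrt{\Lambda_n\log\Lambda_n})$, where $A\ge1$. By (i), $z_n$ oscillates by at most $\Lambda_n^{C-A\varepsilon_0}$ on each ball $B_\rho(x)$. For a large constant $A$, this is at most $1$. Then (4) and Proposition 9 give
$$\|z_n\|_\infty^2\le C\sqrt{\Lambda_n\log\Lambda_n}.\tag{26}$$
If $\|\Psi(z_n)\|_\infty<1$, then $\chi(s_n)$ and $|\xi_n|$ are at most $M_0+1$, so $L_n\le C$.

Otherwise, let $x$ maximize $\Psi(z_n)$. By (22) and (26), after increasing the constant $A$ we have $\Psi(z_n)\ge\|\Psi(z_n)\|_\infty/2$ on $B_\rho(x)$. Then (10) and (4) give
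$$1+\|m_n\|_\infty\le C\|\Psi(z_n)\|_\infty^2\le C\psi_n\sqrt{\Lambda_n\log\Lambda_n}.$$
Together with (26), this proves (iii). $\square$

We can now prove the main result.

**Theorem 11.** *In the context of Problem 1, let $m_0>0$, $r\in\,]2,+\infty[$, and $R>0$. Consider any $N\ge2$ and $\nu\in[0,1]$ for which (6) has a solution with $\min m^*\ge m_0$, and any $y_0$ with $\|y_0\|_{1,r}\le R$. Then the estimate*
$$(\forall n\in\mathbb N)\quad\|z_n-z^*\|_\infty+\|p_n-p^*\|_\infty\le Ce^{-c\gamma n}\tag{27}$$
*holds in the following cases:*

(i) *For FB, with $y_0\in a+V$ and $\gamma\in\,]0,\gamma_0]$. The positive constants $\gamma_0$, $C$, $c$ depend only on $f,H,U,b,m_0,r,R$.*

(ii) *For DR, with any $\gamma>0$. The positive constants $C$, $c$ depend only on the same data and on $\gamma$.*

*If $f(0^+)=-\infty$ and either $\nu=0$ or $H=|\cdot|^2/2$, the hypothesis on $m^*$ holds for every $N$, with $m_0$ depending only on $f,H,U,b$.*

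*Proof.* We first prove that
$$(\forall n\le\bar n)\quad\Lambda_n\le C(1+t_n).\tag{28}$$
Proposition 10(iii) gives, for $n<\bar n$,
$$\Lambda_{n+1}\le\Lambda_n+C_1\gamma+C_1\gamma\psi_n\Lambda_n\log\Lambda_n.\tag{29}$$
Let $i\le j\le\bar n$, and set $\Gamma_n=\Lambda_n+C_1(t_j-t_n)$ for $i\le n\le j$. By (29), we have $\log\Gamma_{n+1}\le(1+C_1\gamma\psi_n)\log\Gamma_n$ for $i\le n<j$. Hence
$$\Lambda_j\le(\Lambda_i+C_1t_j)^{E(i,j)},\qquad E(i,j)=\exp\Big(C_1\gamma\sum_{i\le k<j}\psi_k\Big).\tag{30}$$
By Proposition 9, there is a constant $E_0\ge2$ such that $E(0,j)\le E_0$. In particular,
$$(\forall j\le\bar n)\quad\Lambda_j\le(3+C_1t_j)^{E_0}.\tag{31}$$

With $C$ and $c$ as in Proposition 10(ii), choose $T\ge1$ such that, for every $t\ge T$,
$$Ct^{7/4}e^{-ct^{1/4}}\le\eta_0,\qquad C_1\le t^{3/4},\qquad\big((1+C_1)t\big)^{3/2}\le t^{7/4}.$$
Let $n_0$ be the first index with $t_{n_0}\ge T$. Recursively, let $n_{l+1}$ be the first index with $t_{n_{l+1}}\ge(3+C_1t_{n_l})^{E_0}$. Let $l_*$ be the least integer with $(3/2)^{l_*}\ge E_0$. Then $t_{n_{l_*}}\le C$, so (31) proves (28) for $n\le\min\{\bar n,n_{l_*}\}$.

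Suppose that $\bar n>n_{l_*}$. The product of the numbers $E(n_l,n_{l+1})$ over $l<l_*$ is at most $E_0$, so one of them is at most $3/2$. For the corresponding index $j=n_{l+1}$, (30) and (31) give
$$\Lambda_j\le\big((1+C_1)t_j\big)^{3/2}\le t_j^{7/4}.$$
This bound propagates. Indeed, suppose that $j\le n<\bar n$ and $\Lambda_n\le t_n^{7/4}$. Proposition 10(ii) gives $\|\zeta_n\|_\infty\le\eta_0$, so $\psi_n=0$. By (29),
$$\Lambda_{n+1}\le\Lambda_n+C_1\gamma\le t_{n+1}^{7/4}.$$
By induction, $\Lambda_n\le\Lambda_j+C_1t_n$ for $j\le n\le\bar n$. This proves (28).

Proposition 10(ii) and (28) now give $\|d_n\|_\infty\le Ce^{-ct_n}$ for every $n\le\bar n$. In particular, $\|z_n\|_\infty\le C_*$ for these indices. For FB, the constant $C_*$ does not depend on $\bar M$. We choose $\bar M=C_*$ and $\gamma_0=c_0/\bar L$, which forces $\bar n=+\infty$. Since $\nabla\Phi$ is Lipschitz on bounded sets, (27) follows for both algorithms. The last assertion is Proposition 4. $\square$

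**Remark 1.**

(i) The first component of $p_n$ is the density $m_n$, so (27) controls it in the maximum norm. The value function is controlled as well. Define $(\lambda_n,u_n)$ by $P(z_n-a)=(\lambda_n-\nu\Delta_hu_n,-[D_hu_n])$ and $\int u_n=0$. Then
$$|\lambda_n-\lambda^*|+\|u_n-u^*\|_{1,\infty}+\nu\|\Delta_h(u_n-u^*)\|_\infty\le C\|P\zeta_n\|_\infty\le Ce^{-c\gamma n}.$$
For FB, the last inequality holds because $P\zeta_n=\zeta_n$. For DR, interpolate (27) with Proposition 10(i) and (28), for a small fixed $\varepsilon$. This shows that the Hölder norm of order $\varepsilon/2$ of $\zeta_n$ decays exponentially. By the kernel bound in Lemma 3, that norm controls $\|P\zeta_n\|_\infty$.

(ii) The choice $y_0=a$, which corresponds to $u=0$ and $\lambda=0$, is admissible for both algorithms with $R$ independent of $h$ and $\nu$.

(iii) The proof shows that the constants are uniform, but it does not give realistic values for them. It uses the dimension two in (2), (4), and (5). Higher dimensions, time-dependent games, and Hamiltonians with degenerate or unbounded Hessian are not covered.

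## 5 Examples and counterexamples

### 5.1 Logarithmic and power couplings

The following result has no hypothesis on the solution. It covers the first order example of [7] and the second order examples of [7] with a positive entropy parameter.

**Corollary 12.** *In Problem 1, let $H=|\cdot|^2/2$ and $f(m)=\beta m^{\alpha-1}+\epsilon\log m$, where $\alpha\in\,]1,2]$, $\beta\ge0$, and $\epsilon>0$. Start from $y_0=a$. Use DR with any fixed $\gamma>0$, or FB with a fixed $\gamma\in\,]0,\gamma_0]$. Then, for every $N\ge2$, $\nu\in[0,1]$, and $\delta\in\,]0,1/2]$, the error in (27) is at most $\delta$ after $O(\log(1/\delta))$ iterations. If a nodal evaluation of $\nabla\Phi$ or $\operatorname{prox}_{\gamma\Phi}$ counts as one operation, the total cost is*
$$O\big(N^2\log N\log(1/\delta)\big).$$
*The threshold $\gamma_0$ and the implied constants are independent of $N$, $\nu$, and $\delta$.*

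*Proof.* The coupling satisfies the assumptions of Problem 1 and $f(0^+)=-\infty$, so Theorem 11 applies. Each iteration consists of $N^2$ nodal evaluations and a fixed number of FFTs. $\square$

### 5.2 A first order game with rough initial points

For FB, the condition $r>2$ cannot be replaced by $r=2$, even for initial points that converge uniformly to the solution.

**Proposition 13.** *Let $\nu=0$, $f=\log$, $H=|\cdot|^2/2$, $U=0$, and $b=(-1,-1)$. There exist $\omega_N\in V$, with $\|\omega_N\|_{1,2}\le C$ and $\|\omega_N\|_\infty\to0$, such that the following hold for FB with any $\gamma>0$ and $z_0=z^*+A\omega_N$:*

(i) *For every $A>0$, $\|z_1\|_\infty\to+\infty$ as $N\to+\infty$.*

(ii) *If $A$ is large enough, depending on $\gamma$, then for every sufficiently large $N$ we have $\|z_n\|_\infty\to+\infty$ as $n\to+\infty$.*

*Proof.* The solution is $z^*=(-1,1,1,1,1)$, with $m^*=1$, and $\Phi$ is smooth near this point. As in [10], we exploit the unboundedness of singular integrals in $L^\infty$.

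(i): Choose a real Schwartz function $\varphi$ on $\mathbb R^2$, with Fourier transform supported in an annulus, such that $\nabla\Delta\varphi(0)=0$ and $\varphi_{x_1x_1x_2}(0)=1$. This is possible because the polynomials $k_1|k|^2$, $k_2|k|^2$, and $k_1^2k_2$ are linearly independent. Let $I=\lfloor\frac12\log_2N\rfloor$, let $\phi_i$ be the periodization of $2^{-i}(\Delta\varphi)(2^i\,\cdot)$, and set $\phi=\sum_{i=1}^I\phi_i$. We have
$$|\nabla\phi_i(x)|\le C\min\{2^i|x|,(2^i|x|)^{-1}\}+C2^{-i},$$
so $\nabla\phi$ is uniformly bounded. The $\phi_i$ are bounded in $H^2$, and their spectra lie in dyadic annuli of radius $O(\sqrt N)$. Hence, for large $N$, the field $\omega_N=I^{-1/2}(0,-[D_h\phi])$ satisfies $\|\omega_N\|_{1,2}\le C$ and $\|\omega_N\|_\infty\le CI^{-1/2}$.

Fix $A$ and $\gamma$. By Lemma 3, the norm of $P$ in $L^\infty$ is $O(I)$. Taylor's formula therefore gives
$$z_1=-\gamma A\,P\big(\nabla^2\Phi(z^*)\omega_N\big)+O(1)\quad\text{in }L^\infty.$$
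For $\nu=0$, the second component of $P(m,w)$ is $\frac12[D_h\Delta_h^{-1}\operatorname{div}_hw]$. The second component of $\nabla^2\Phi(z^*)(0,v)$ is $(2v^1+v^3,0,v^1+2v^3,0)$. Thus
$$v_1^1=\frac{\gamma A}{2\sqrt I}\,D_1\Big(\phi+\Delta_h^{-1}(D_1^-+D_2^-)(D_1+D_2)\phi\Big)+O(1).$$
Comparing symbols, we may replace the differences acting on $\phi_i$ by derivatives, with an error $O(2^ih)$. The resulting expression is $2(\phi_i)_{x_1}+2(\Delta^{-1}\phi_i)_{x_1x_1x_2}$, whose value at the origin is $2+O(2^{-i})$. We conclude that
$$v_1^1(0)=\gamma A\sqrt I+O(1).$$

(ii): Here $\theta_n=\lambda_n$ is constant in space. Set $M_n=\|\xi_n\|_\infty$ and $\mu_n=\int m_n$, and consider the property
$$M_n^2\ge16\log N,\qquad\lambda_n\ge-M_n^2/4.\tag{32}$$
By (i) and $\lambda_1=-1+o(1)$, it holds for $n=1$ if $A$ and $N$ are large.

Suppose that (32) holds. Since $m_n=\exp(\lambda_n+|\xi_n|^2/2)$, we have
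$$\mu_n\ge N^{-2}e^{\lambda_n+M_n^2/2}\ge e^{M_n^2/8}.$$
The nodes where $|\xi_n|\le M_n/2$ carry a mass of at most $N^2e^{-3M_n^2/8}\mu_n\le\mu_n/2$. Testing (8) with $(0,v_n-v^*)\in V$ gives, for large $N$,
$$\langle v_n-v_{n+1}\mid v_n-v^*\rangle\ge\gamma\int m_n\big(|\xi_n|^2-2|\xi_n|\big)\ge\gamma\mu_nM_n^2/16.$$
By (9), it follows that $M_{n+1}\ge(c\gamma\mu_n-C)M_n\ge2M_n+\gamma\mu_n$ for large $N$, uniformly in $n$. Since $\lambda_{n+1}=\lambda_n-\gamma(\mu_n-1)$, property (32) holds at $n+1$. Thus $M_n$ at least doubles at each step. $\square$

### 5.3 A first order game with vanishing density

The uniform lower bound (13) cannot be replaced by positivity on each grid.

**Proposition 14.** *Let $\nu=0$, $f(m)=m$, $H=|\cdot|^2/2$, $b=0$, $U(x)=-\cos(2\pi x_1)$, and let $N$ be odd. Then $m^*>0$. Consider DR with any fixed $\gamma$, or FB with a fixed sufficiently small $\gamma$. There are initial points, bounded in $\|\cdot\|_{1,\infty}$, for which (27) does not hold with constants independent of $N$.*

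*Proof.* The solution is $u^*=0$, $\lambda^*=1$, $m^*=1+\cos(2\pi x_1)$. Let $x_0$ be a node closest to the line $x_1=1/2$. Choose $y_0$ so that $\zeta_0=(0,-h^3[D_h\mathbf 1_{\{x_0\}}])$. Then $\|\zeta_0\|$ is of order $h^3$, and $m^*+|\zeta_0|\le Ch^2$ on the support of $\zeta_0$. Hence $|\varpi_0|\le Ch^2|\zeta_0|$, and (8) gives $\|y_1-y_0\|\le Ch^5$.

The iteration map of DR is nonexpansive. For small $\gamma$, that of FB is nonexpansive on $\{z\in a+V\mid\|z-z^*\|_\infty<1\}$. For large $N$ the iterates of FB stay in this set, since by induction $\|d_n\|_\infty\le\|d_0\|/h\le Ch^2$. In both cases $\|y_{n+1}-y_n\|$ is nonincreasing, and so
$$\|d_n\|\ge ch^3-Cnh^5.$$
Taking $n$ to be a small multiple of $h^{-2}$ and letting $h\to0$ contradicts (27). $\square$
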